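# The Penalty Threshold and the Convergence Rate of the Multiplier Method on Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier method with a quadratic penalty on the differential equation is studied for problems that are affine in a bounded scalar control. The first case treated is an extremal with finitely many bang arcs and first-order singular arcs, under regularity, normality, and second-order sufficiency conditions. The threshold $c_0$ of the penalty constant $c$ is determined by a Riccati equation with jumps. However short a singular arc is, $c_0\ge |H_{xu}|^2/R$ along it, where $R$ is the generalized Legendre–Clebsch coefficient. For $c>c_0$, the exact worst-case local convergence factor of the multipliers is found; it is less than one precisely when $c>2c_0$. The second case is a smooth interior singular arc of higher order on which $H_{xu}$ is not identically zero. There, no penalty constant gives a minimum. At a strong local minimizer of a free endpoint problem, such an arc causes a duality gap of at least a constant times $(1+c)^{-2}$. This order is sharp, and the residual cannot tend to zero while $c$ stays bounded.

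**Key Words.** Optimal control, multiplier methods, singular arcs, Riccati equation, convergence rate, duality gap.

## 1. Introduction

In the multiplier method of Hestenes (Ref. 1), the differential equation of a control problem is replaced by a multiplier term and a quadratic penalty. Glad (Ref. 2) characterized the penalty constants that produce a minimum by a Riccati equation, and proved linear convergence for large constants. His equation contains $H_{uu}^{-1}$. The question asked here is what becomes of the threshold, and of the iteration, on a singular arc, where $H_{uu}=0$.

Later local convergence results allow control constraints; see Hager (Ref. 3), Kanzow and Steck (Ref. 4), and Börgens *et al.* (Ref. 5). They rest on second-order conditions of coercivity type, and coercivity in the $L^2$ norm of the control fails on a singular arc. Neuenhofen and Kerrigan (Ref. 6) treat singular problems with a penalty that grows without bound. Rockafellar (Ref. 7) related the existence of a finite penalty constant to quadratic stability of the optimal value. For smooth finite-dimensional problems, the rate formula of Section 4 and the factor two are classical; see Bertsekas (Ref. 8). They come from differentiating the update map, which in the present setting need not be Fréchet differentiable.

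The transformation of the second variation used below is due to Goh (Ref. 9), and the higher-order Legendre–Clebsch coefficients to Kelley *et al.* (Ref. 10). The closest sufficient conditions for a minimum are those of Aronna *et al.* (Ref. 11), Poggiolini and Stefani (Ref. 12), and Aronna (Ref. 13). Switching terms and Riccati jump conditions are developed by Osmolovskii and Maurer (Ref. 14), and Riccati equations for singular arcs by Bell and Jacobson (Ref. 15).

Section 3 adapts these tools to the augmented functional and finds the threshold for regular concatenations of bang arcs and first-order singular arcs. Section 4 gives the exact local rate in that case. Section 5 shows that the method can fail for every penalty constant on arcs of higher order.

## 2. Problem Formulation

The problem is to minimize

$$I(x,u)=\int_0^T L(x,u)\,dt+F(x(T)) \tag{1}$$

under the constraints

$$\dot x=f(x,u),\qquad x(0)=a,\qquad \psi(x(T))=0,\qquad |u|\le 1 .$$

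The control is scalar, $f=f_0(x)+uf_1(x)$, and $L=L_0(x)+uL_1(x)$. All data are infinitely differentiable. The function $\psi$ has $r\ge0$ components, and $r=0$ is the free endpoint case. Hilbert space norms are written $\|\cdot\|$, and $C$ denotes various constants.

A pair $(x,u)$ is *admissible* if $x$ is absolutely continuous, $\dot x\in L^2$, $x(0)=a$, and $u$ is measurable with $|u|\le1$. Its residual is

$$e=(w,\psi(x(T)))\in E=L^2\times\mathbb R^r,\qquad w=f(x,u)-\dot x,$$

and the pair is *feasible* if $e=0$. For $\lambda=(p,b)\in E$ and $c>0$, the augmented functional is

$$J(x,u,\lambda,c)=I(x,u)+\langle\lambda,e\rangle+(c/2)\|e\|^2. \tag{2}$$

Two penalty constants in a fixed ratio, for $w$ and for $\psi$, are obtained by rescaling $\psi$.

Put $H=L+p^Tf=H_0+uH_1$. Throughout, $(\bar x,\bar u)$ is a feasible pair with cost $\bar I$ that satisfies the minimum principle with multiplier $\bar\lambda=(\bar p,\bar b)$. Thus, with $\varphi=F+\bar b^T\psi$ and $\sigma=H_1(\bar x,\bar p)$,

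$$-\dot{\bar p}=H_x^T,\qquad \bar p(T)=\varphi_x^T,\qquad \sigma(t)(u-\bar u(t))\ge0\quad\text{for } |u|\le 1 .$$

The set of admissible pairs with $\|x-\bar x\|_\infty\le\delta$ is denoted by $U_\delta$.

Along the extremal, let $A=f_x$, $B=f_1$, $Q=H_{xx}$, $N=H_{xu}$, and

$$B_1=AB-\dot B,\qquad N_1=QB-A^TN-\dot N,\qquad R=B^TN_1-B_1^TN. \tag{3}$$

If $G(x,p)=H_{0x}f_1-H_{1x}f_0$, differentiation gives $\dot\sigma=-G$, $B_1=G_p^T$, and $N_1=G_x^T$. Hence $\sigma$ is continuously differentiable, the functions (3) are Lipschitz, and $R=-\partial\ddot\sigma/\partial u$ is the generalized Legendre–Clebsch coefficient. Write

$$R_c=R-|N|^2/c .$$

For an admissible pair, put

$$h=x-\bar x,\qquad k=u-\bar u,\qquad y(t)=\int_0^tk\,ds,\qquad \ell(k)=\int_0^T\sigma k\,dt\ge0 .$$

The triple $v=(y,y(T),w)$ is called the *variation* of the pair. For any $v=(y,\tau,w)\in L^2\times\mathbb R\times L^2$, define

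$$\dot z=Az+B_1y-w,\quad z(0)=0,\qquad \zeta=z(T)+B(T)\tau,\qquad \Gamma v=(w,\psi_x\zeta),$$

$$\omega=z^TQz+2yN_1^Tz+Ry^2+2yN^Tw+c|w|^2,$$

$$\Omega_c(v)=\int_0^T\omega\,dt+\zeta^T(\varphi_{xx}+c\psi_x^T\psi_x)\zeta+\big[2\tau N^Tz+\tau^2N^TB\big]_{t=T}.$$

If $y$ is Lipschitz and $k=\dot y$, then $g=z+By$ satisfies $\dot g=Ag+Bk-w$, and (3) gives Goh's identity

$$g^TQg+2kN^Tg+c|w|^2=\omega+(d/dt)(2yN^Tz+y^2N^TB). \tag{4}$$

So $\Omega_c$ is the second variation of $J$, and $\Gamma v$ is the linearized residual. The remainders are estimated in Lemma 7.1 of Appendix A.

The map $v\mapsto z$ is compact into the continuous functions. Consequently, if $v_n\rightharpoonup v$, $\tilde y_n=y_n-y$, and $\tilde w_n=w_n-w$, then

$$\begin{aligned}\Omega_c(v_n)&=\Omega_c(v)+\int_0^T\big(R\tilde y_n^2+2\tilde y_nN^T\tilde w_n+c|\tilde w_n|^2\big)dt+o(1),\\ \Gamma v_n&=\Gamma v+(\tilde w_n,0)+o(1).\end{aligned} \tag{5}$$

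In particular, let $\chi$ be smooth with compact support and $\|\chi\|=1$, and let $0<t<T$. The variations

$$y_n(s)=\sqrt n\,\chi(n(s-t)),\qquad\tau_n=0,\qquad w_n=-Ny_n/c \tag{6}$$

tend weakly to zero, and $\Omega_c(v_n)\to R_c(t)$.

Sections 3 and 4 use three assumptions. The first two describe the structure of the extremal.

**(A1)** The interval $[0,T]$ consists of finitely many bang arcs and singular arcs, with no two singular arcs adjacent. In the interior of a bang arc, $\sigma\ne0$. The same holds at $0$ or $T$ if that point belongs to a bang arc. At each junction $s_j$ of two bang arcs, called a switching time, $\sigma$ has a simple zero.

**(A2)** On the union $\Sigma$ of the closed singular arcs, $\sigma=0$, $R>0$, and $\operatorname{ess\,sup}|\bar u|<1$.

Let $V$ be the space of all $v$ for which $y$ is constant on each bang arc, the constant being $0$ if the arc starts at $0$ and $\tau$ if it ends at $T$. With $[y]_j$ the jump at $s_j$, put

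$$D_j=|\dot\sigma(s_j)|/2,\qquad D(y)=\sum_jD_j[y]_j^2,\qquad \Pi_c(v)=\Omega_c(v)+D(y).$$

The third assumption combines normality with the second-order sufficient condition.

**(A3)** $\Gamma V=E$, and $\Pi_0$ is coercive on $V\cap\ker\Gamma$.

## 3. Lower Bound of the Penalty Constant

By (A3), $\Pi_0$ has a unique minimizer $v_e$ on $\{v\in V:\Gamma v=e\}$, and $v_e$ is a bounded linear function of $e$. The formula $\langle Pe,e\rangle=\Pi_0(v_e)$ therefore defines a bounded self-adjoint operator $P$ on $E$. Put

$$c_0=-\inf\operatorname{spec}P,\qquad c_*=\max_\Sigma |N|^2/R,$$

with $c_*=0$ if there is no singular arc.

**Lemma 3.1.** Assume (A1)–(A3). The form $\Pi_c$ is coercive on $V$ if and only if $c>c_0$, and it takes negative values if $c<c_0$. Moreover, $c_0\ge c_*$.

**Proof.** Every $v\in V$ can be written as $v_0+v_e$ with $e=\Gamma v$ and $\Gamma v_0=0$. The minimizing property of $v_e$ gives

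$$\Pi_c(v)=\Pi_0(v_0)+\langle(P+c)e,e\rangle, \tag{7}$$

which proves the first sentence. Taking $y=0$, $\tau=0$, and a weakly null sequence of unit vectors $w_n$ gives $\Pi_c(v_n)\to c$. Thus $c_0\ge0$. For $0<c<c_*$, the variations (6), centered at a suitable interior point of $\Sigma$, make $\Pi_c$ negative. □

The number $c_0$ is also the threshold for the nonlinear functional.

**Theorem 3.1.** Assume (A1)–(A3).

(i) If $c>c_0$, there are $\alpha>0$ and $\delta\in(0,1]$ such that
$$J(x,u,\bar\lambda,c)\ge\bar I+\alpha\|v\|^2\qquad\text{on }U_\delta .$$

(ii) If $0<c<c_0$, every $U_\delta$ contains a pair with $J(x,u,\bar\lambda,c)<\bar I$.

**Proof.** Suppose that (i) is false. Then there are pairs with $\|h_n\|_\infty\to0$ and $J-\bar I<\varepsilon_n^2/n$, where $\varepsilon_n>0$ is the norm of the variation. Writing $L+\bar p^Tw=H-\bar p^T\dot x$ and integrating by parts gives

$$J-\bar I\ge \ell(k_n)+(c/2)\|w_n\|^2-C\|h_n\|_\infty .$$

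Since $\varepsilon_n^2\le C+\|w_n\|^2$, both $\ell(k_n)$ and $\|w_n\|$ tend to zero. Any weak-star limit $k$ of the $k_n$ then satisfies $\sigma k=0$ and, by the differential equation, $Bk=0$ almost everywhere. On the bang arcs, $\sigma\neq0$ almost everywhere. On $\Sigma$, $B\ne0$ almost everywhere, because $B=\dot B=0$ implies $R=0$. Hence $k=0$, the primitives of $k_n$ tend uniformly to zero, and $\varepsilon_n\to0$.

Now write the variation as $\varepsilon_nv_n$, with $\|v_n\|=1$, and put $\ell_n=\ell(k_n)/\varepsilon_n^2$. Lemma 7.1 gives

$$\ell_n+\tfrac12\Omega_c(v_n)\le o(1).$$

Thus $\ell_n$ is bounded, and Lemma 8.1(i) of Appendix B applies to a weakly convergent subsequence. Its limit $v$ lies in $V$, and $\tilde y_n\to0$ in $L^2$ outside any neighborhood of $\Sigma$. Since $c>c_*$, the integrand in (5) is a uniformly positive definite form near $\Sigma$. It follows that, for some $\alpha'>0$,

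$$\Pi_c(v)+\alpha'\limsup\big(\|\tilde y_n\|^2+\|\tilde w_n\|^2\big)\le0 .$$

By Lemma 3.1, $v_n\to0$ strongly, which is impossible.

For (ii), choose $v\in V$ with $\Pi_c(v)<0$. By density, it may be taken regular in the sense of Appendix B. Apply Lemma 8.1(ii) with $u_n=\bar u$, $\theta=1$, and $v'=v$, and prescribe the residuals $\varepsilon_nw$. Lemma 7.1 gives pairs with $\|h_n\|_\infty\to0$ and $\limsup (J-\bar I)/\varepsilon_n^2\le\Pi_c(v)/2<0$. □

The threshold can be computed by a backward integration. Start from $S(T+)=\varphi_{xx}+c\psi_x^T\psi_x$. On bang arcs, use

$$-\dot S=Q+A^TS+SA-S^2/c, \tag{8}$$

and on singular arcs use

$$-\dot S=Q+A^TS+SA-S^2/c-\gamma\gamma^T/R_c,\qquad \gamma=N_1+SB_1+SN/c. \tag{9}$$

At each switching time, and at the right endpoint of each singular arc, apply the jump

$$S(t-)=S(t+)-\beta\beta^T/d,\qquad \beta=S(t+)B+N,\qquad d=B^T\beta+D_j, \tag{10}$$

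where $D_j$ is replaced by zero in the second case. Elsewhere, $S$ is continuous. The system is called *solvable* if $R_c>0$ on $\Sigma$, the solution exists on every closed arc, and every $d$ is positive.

Equation (8) is the Riccati equation of Ref. 2 with $H_{uu}^{-1}$ set to zero. In (9), the penalty constant also enters the Legendre–Clebsch denominator.

**Theorem 3.2.** Assume (A1) and (A2), and let $c>0$. Then (8)–(10) is solvable if and only if $\Pi_c$ is coercive on $V$. Under (A3), it is therefore solvable exactly for $c>c_0$.

**Proof.** Suppose that the system is solvable, and write $\beta=SB+N$ at all times. The jump (10) makes $\beta=0$ at the right end of a singular arc. On that arc, (3) and (9) give

$$-\dot\beta=(A^T-S/c)\beta-\gamma(B_1+N/c)^T\beta/R_c ,$$

so $\beta=0$ throughout. For $v\in V$, let $g=z+By$ and

$$W=g^TSg+2yN^Tz+y^2N^TB=z^TSz+2y\beta^Tz+y^2B^T\beta .$$

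Then $W(0)=0$, and $W(T+)$, taken with $y=\tau$, is the terminal part of $\Omega_c$. On a bang arc, (4) and (8) give

$$\omega+\dot W=c|w-Sg/c|^2 .$$

On a singular arc, $W=z^TSz$ and $Sg=Sz-Ny$, so (9) gives

$$\omega+\dot W=c|w-Sg/c|^2+R_c(y+\gamma^Tz/R_c)^2 .$$

At the left end of a singular arc, $W$ is continuous because $\beta=0$. At a jump time, let $y^\pm$ be the one-sided values of $y$, with the conventions $y^-=0$ at the right end of a singular arc and $y^+=\tau$ at $T$. Then (10) gives

$$W(t+)-W(t-)+D_j(y^+-y^-)^2=d\,\Xi^2,\qquad \Xi=y^+-y^-+\beta^T(z+By^-)/d .$$

Adding these identities yields

$$\Pi_c(v)=\int_0^Tc|w-Sg/c|^2dt+\int_\Sigma R_c(y+\gamma^Tz/R_c)^2dt+\sum d\,\Xi^2. \tag{11}$$

The quantities being squared determine $v$ by forward integration, as a bounded linear function of them. Hence $\Pi_c$ is coercive.

Conversely, let $\Pi_c$ be coercive. The variations (6) show that $R_c$ has a positive lower bound on $\Sigma$. Suppose that the backward integration has reached a time $s$ inside an arc, with all $d$ so far positive. Consider the same quadratic functional on $[s,T]$, with $z(s)=z_0$, over those $v\in V$ that vanish before $s$. By the identities above, its minimum is $z_0^TS(s)z_0$. The functional also equals

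$$\Pi_c(v)+O(|z_0|\,\|v\|)+O(|z_0|^2),$$

uniformly in $s$. Coercivity now bounds $S(s)$ from both sides, so $S$ extends to the closed arc. When a jump time is reached, take $v$ vanishing before that time, with $y^+=1$ and all later squares equal to zero. Then $d=\Pi_c(v)>0$, and the integration continues. □

**Example 3.1.** Minimize $\int_0^T(x^2/2+xu)\,dt$, where $\dot x=u$, $x(0)=a>0$, $|u|\le1$, and the endpoint is free. Here $A=B_1=0$ and $B=Q=N=N_1=R=1$.

For $T<a$, the extremal is one bang arc with $\bar u=-1$. The equation $-\dot S=1-S^2/c$, $S(T)=0$, is solvable for every $c>0$. Thus $c_0=0$.

For $T>a$, the bang arc is followed by the singular arc $\bar x=0$ on $[a,T]$. The condition $R_c>0$ means $c>1$. For such $c$, (9) and (10) give $S=-1$ on the singular arc, and the solution of (8) stays in $(-\sqrt c,\sqrt c)$. Thus $c_0=1$.

In both cases, (A3) follows from Theorem 3.2. The threshold jumps from $0$ to $1$ as soon as a singular arc appears.

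## 4. Iterative Algorithm

Fix $c>c_0$, and take $\delta$ from Theorem 3.1.

**Algorithm 4.1.** Choose $\lambda^{(0)}\in E$. For $i=0,1,\dots$, do the following.

(i) Let $(x^{(i)},u^{(i)})$ be any minimizer of $J(\cdot,\cdot,\lambda^{(i)},c)$ over $U_\delta$.

(ii) Put $\lambda^{(i+1)}=\lambda^{(i)}+c\,e(x^{(i)},u^{(i)})$.

Step (i) has a solution for every $c>0$. Along a minimizing sequence, $w$ is bounded in $L^2$. A subsequence then has $x$ converging uniformly and $(u,w)$ converging weakly, and $J$ is lower semicontinuous under this convergence because $f$ and $L$ are affine in $u$.

Put $c^+=\max(0,\sup\operatorname{spec}P)$ and

$$M=P(P+c)^{-1},\qquad \rho=\|M\|=\max\Big\{\frac{c_0}{c-c_0},\ \frac{c^+}{c+c^+}\Big\}. \tag{12}$$

For one step of the algorithm, let $q$ and $q^+$ denote the multiplier errors before and after the step.

**Theorem 4.1.** Assume (A1)–(A3) and $c>c_0$. For every choice of minimizers, the following hold.

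(i) The variation of the minimizer satisfies $\|v\|\le C\|q\|$.

(ii) If $\varepsilon\downarrow0$ and $q/\varepsilon\to\hat q$ in $E$, then $q^+/\varepsilon\to M\hat q$.

(iii) $\displaystyle\limsup_{q\to0}\|q^+\|/\|q\|=\rho$.

**Proof.** The minimum value is at most $\bar I$. Theorem 3.1 and Lemma 7.1(i) therefore give

$$\alpha\|v\|^2\le-\langle q,e\rangle\le C\|q\|\,\|v\|,$$

which is (i).

Let $q_n=\varepsilon_n\hat q_n$, where $\varepsilon_n\downarrow0$ and $\hat q_n\rightharpoonup\hat q$. Let $\tilde q_n$ be the $L^2$ component of $\hat q_n-\hat q$. Write the variations of the minimizers as $\varepsilon_nv_n$, so that $v_n$ is bounded, and put $\ell_n=\ell(k_n)/\varepsilon_n^2$. By Lemma 7.1,

$$\varepsilon_n^{-2}\big[J(x_n,u_n,\bar\lambda+q_n,c)-\bar I\big]=\ell_n+\tfrac12\Omega_c(v_n)+\langle\hat q_n,\Gamma v_n\rangle+o(1). \tag{13}$$

The same formula holds for any other pairs whose variations are $O(\varepsilon_n)$. The left side is nonpositive, so $\ell_n$ is bounded. After passing to a subsequence, $v_n\rightharpoonup v\in V$ by Lemma 8.1(i), and the following limits exist:

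$$a_1=\lim\int_0^TR_c\tilde y_n^2\,dt,\qquad a_2=\lim\frac{\langle\tilde q_n,N\tilde y_n\rangle}{c},\qquad a_3=\lim\frac{\|\tilde q_n+c\tilde w_n+N\tilde y_n\|^2}{2c},$$

$$\nu=\lim\|N\tilde y_n\|,\qquad \nu_0=\lim\|\tilde q_n\| .$$

Using (5) and completing the square in $\tilde w_n$, the right side of (13) becomes

$$\ell_n+\tfrac12\Omega_c(v)+\langle\hat q,\Gamma v\rangle+a_3+\tfrac12a_1-a_2-\nu_0^2/(2c)+o(1). \tag{14}$$

The minimizer is now compared with a pair in which the weakly null part of $y_n$ is multiplied by $1-\theta$, where $0<\theta\le1$. Let $v'=(y',\tau',w')\in V$ be regular, and put $v^\theta=(1-\theta)v+v'$. Take the controls $u_n'$ of Lemma 8.1(ii), and prescribe the residuals $\varepsilon_nw_n'$, where

$$w_n'=(1-\theta)w+w'-\big[\tilde q_n+(1-\theta)N\tilde y_n\big]/c .$$

These pairs lie in $U_\delta$ for large $n$, by Lemma 7.1(i). For them, (14) holds with

$$\ell_n',\quad v^\theta,\quad (1-\theta)^2a_1,\quad (1-\theta)a_2,\quad 0$$

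in place of $\ell_n,\ v,\ a_1,\ a_2,\ a_3$. Define

$$\Psi(v)=\tfrac12\Pi_c(v)+\langle\hat q,\Gamma v\rangle .$$

Minimality and the bound on $\ell_n'-\ell_n$ in Lemma 8.1(ii) give

$$\Psi(v)-\Psi(v^\theta)+a_3\le\theta(a_2-a_1)+\tfrac12\theta^2a_1 .$$

By (7), $\Psi$ has a unique minimizer $v^*$ on $V$, and $\Gamma v^*=-(P+c)^{-1}\hat q$. Since the regular elements are dense, $v^\theta$ may be replaced by $v^*$ in the last inequality. The left side is then nonnegative and independent of $\theta$. Letting $\theta\downarrow0$ gives

$$v=v^*,\qquad a_3=0,\qquad a_1\le a_2 .$$

The first two relations, together with (5), yield

$$q_n^+/\varepsilon_n=\hat q_n+c\Gamma v_n+o(1)=M\hat q-(N\tilde y_n,0)+o(1). \tag{15}$$

The third yields

$$c\lim\int_0^TR\tilde y_n^2\,dt\le\nu^2+\nu\nu_0 .$$

Since $\tilde y_n\to0$ outside every neighborhood of $\Sigma$, we also have $\nu^2\le c_*\lim\int_0^TR\tilde y_n^2\,dt$. Therefore $c\nu^2\le c_*(\nu^2+\nu\nu_0)$, and

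$$\nu\le\frac{c_*}{c-c_*}\,\nu_0\le\rho\,\nu_0. \tag{16}$$

If $\hat q_n\to\hat q$ strongly, then $\nu=\nu_0=0$. As the argument applies to every subsequence, (15) proves (ii). In general, $N\tilde y_n\rightharpoonup0$, so (15) and (16) give

$$\lim\|q_n^+/\varepsilon_n\|^2=\|M\hat q\|^2+\nu^2\le\rho^2(\|\hat q\|^2+\nu_0^2)=\rho^2\lim\|\hat q_n\|^2 .$$

Taking $\varepsilon_n=\|q_n\|$ proves the upper bound in (iii). The lower bound follows from (ii). □

**Corollary 4.1.** Assume (A1)–(A3) and $c>c_0$.

(i) If $c>2c_0$, then $\rho<1$. For every $K\in(\rho,1)$ and every $\lambda^{(0)}$ close enough to $\bar\lambda$,
$$\|\lambda^{(i+1)}-\bar\lambda\|\le K\|\lambda^{(i)}-\bar\lambda\| .$$
Moreover, $\|x^{(i)}-\bar x\|=O(K^i)$, $x^{(i)}\to\bar x$ uniformly, and $u^{(i)}\rightharpoonup\bar u$.

(ii) If $K<\rho$, no estimate
$$\|\lambda^{(i)}-\bar\lambda\|\le CK^i\|\lambda^{(0)}-\bar\lambda\|$$
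holds for all $i$ and all $\lambda^{(0)}$ near $\bar\lambda$. In particular, no such estimate with $K<1$ holds when $c\le2c_0$.

**Proof.** Part (i) follows from (12), Theorem 4.1, and Lemma 7.1(i). For (ii), take $\lambda^{(0)}=\bar\lambda+\varepsilon\hat q$. Repeated use of Theorem 4.1(ii) gives $(\lambda^{(i)}-\bar\lambda)/\varepsilon\to M^i\hat q$. The estimate would thus imply $\rho^i=\|M^i\|\le CK^i$ for all $i$. □

**Example 4.1.** Take $a=0$ in Example 3.1. The extremal is totally singular, $\bar p=0$, and

$$\Pi_0(v)=\int_0^T(g^2+2gw)\,dt+(z(T)+\tau)^2,\qquad g=z+y .$$

Hence $P$ is minus the identity, $Mq=-q/(c-1)$, and $\rho=1/(c-1)$. A minimum exists for $c>1$, but the linear estimate requires $c>2$.

The update map is not Fréchet differentiable here. For small $q$, the Euler equation gives $-\dot q^+=x+u$ and $q^+(T)=0$, so $q^+$ is uniformly Lipschitz. For $q=\varepsilon\cos(t/\varepsilon^2)$, the inner product of $q^+$ with $\cos(t/\varepsilon^2)$ is therefore $O(\varepsilon^2)$, whereas that of $Mq$ has order $\varepsilon$. Inequality (16) is what controls errors of this kind.

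## 5. Singular Arcs of Higher Order

Assumptions (A1)–(A3) are now dropped. Let $\Delta\subset(0,T)$ be an open interval on which $\bar u$ is smooth and $|\bar u|<1$. Nothing is assumed about the structure of $\bar u$ elsewhere. On $\Delta$, continue (3) by putting $B_0=B$, $N_0=N$, and

$$B_{j+1}=AB_j-\dot B_j,\qquad N_{j+1}=QB_j-A^TN_j-\dot N_j,\qquad R_{j+1}=B_j^TN_{j+1}-B_{j+1}^TN_j .$$

Thus $R_1=R$. The arc has order at least $m$ if $R_1=\dots=R_{m-1}=0$ on $\Delta$. The classical necessary condition is then $R_m\ge0$ (Ref. 10). A minimum of $J$ requires considerably more.

**Theorem 5.1.** Let the arc have order at least $m\ge1$. Suppose that $J(\cdot,\cdot,\bar\lambda,c)$ has a local minimum at $(\bar x,\bar u)$, even if only in the norm $\|h\|_\infty+\|\dot h\|_\infty+\|k\|_\infty$. Then, on $\Delta$,

$$N_0=\dots=N_{m-2}=0,\qquad cR_m\ge|N_{m-1}|^2. \tag{17}$$

In particular, if $R\equiv0$ and $H_{xu}\not\equiv0$ on $\Delta$, no value of $c$ gives a local minimum.

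**Proof.** Let $y$ and $w$ be smooth with compact support in $\Delta$. Small multiples of $v=(y,0,w)$ are variations of admissible pairs, and $\ell(\dot y)=0$. Hence $\Omega_c(v)\ge0$, and (6) gives $cR_1\ge|N_0|^2$.

If $m\ge2$, this forces $N_0=0$ on $\Delta$. Then $\omega=z^TQz+2yN_1^Tz+c|w|^2$, with $\dot z=Az+B_1y-w$. This is the left side of (4), with $(B_1,N_1,y)$ in place of $(B,N,k)$. Take $y$ to be the derivative of a smooth function with compact support in $\Delta$, and apply (4) again. The result is the form $\Omega_c$ with all indices raised by one, so (6) gives $cR_2\ge|N_1|^2$. Repeating the argument proves (17). □

For a free endpoint, the failure cannot be repaired by any choice of multiplier.

**Theorem 5.2.** Let $r=0$, and let $(\bar x,\bar u)$ minimize $I$ over the feasible pairs in $U_{2\delta}$. Let the arc have order at least $m$, and suppose that (17) fails for a given $c>0$. Then there is $\kappa_c>0$ such that, for every $p\in L^2$, every minimizer of $J(\cdot,\cdot,p,c)$ over $U_\delta$ satisfies

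$$J(x,u,p,c)\le\bar I-\kappa_c,\qquad\|f(x,u)-\dot x\|\ge\kappa_c. \tag{18}$$

If $R\equiv0$ and $H_{xu}\not\equiv0$ on $\Delta$, then (18) holds for all $c>0$ with $\kappa_c=\kappa(1+c)^{-2}$, where $\kappa>0$ is independent of $c$.

**Proof.** Suppose that $v$ and $-v$ are both variations of pairs in $U_\delta$. In the average of the two values of $J$, the multiplier terms cancel. By Lemma 7.1(iii),

$$\min_{U_\delta}J\le\bar I+\tfrac12\Omega_c(v)+C(\|y\|_\infty+\|w\|)^4, \tag{19}$$

with $C$ independent of $p$ and $c$. If (17) fails, the preceding proof supplies a smooth direction, supported in $\Delta$, on which $\Omega_c<0$. A small multiple of it gives the first inequality in (18).

Next, let $R\equiv0$, $N\not\equiv0$, and $c\ge1$. Choose a smooth $\chi$ with compact support in $\Delta$ and $\chi N\not\equiv0$. Put

$$Y=\varepsilon^2\chi\sin(t/\varepsilon),\qquad y=\dot Y,\qquad w=-Ny/c .$$

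If $\chi$ is small enough, then $|\bar u\pm\dot y|\le1$ for all $\varepsilon\le1$. With $Z=B_1+N/c$, we have $\dot z=Az+Z\dot Y$. An integration by parts gives $\|z\|_\infty=O(\varepsilon^2)$, and two more give

$$\int_0^TyN_1^Tz\,dt=-\int_0^TY(\dot N_1+A^TN_1)^Tz\,dt+\tfrac12\int_0^TY^2\,\frac{d}{dt}(N_1^TZ)\,dt=O(\varepsilon^4).$$

For small $\varepsilon$, it follows that

$$\Omega_c(v)=-\frac1c\int_0^T|N|^2y^2\,dt+O(\varepsilon^4)\le-\kappa_1\varepsilon^2/c+C\varepsilon^4,$$

where $\kappa_1>0$ and $C$ are independent of $c$. The remainder in (19) is also $O(\varepsilon^4)$. Taking $\varepsilon^2$ to be a small constant times $(1+c)^{-1}$ gives a gap of at least a constant times $(1+c)^{-2}$. Since $J$ increases with $c$, this extends to $c<1$.

It remains to bound the residual $w$ of a minimizer $(x,u)$. Let $s=s_0/(1+c)$, with $s_0$ small and fixed, and suppose that $\|w\|\le s/2$. The exact trajectory of the control $u$ is within $C\|w\|$ of $x$, so it gives a feasible pair in $U_{2\delta}$. Hence

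$$J(x,u,p,c)\ge\bar I-(C+\|p\|)\|w\|. \tag{20}$$

If $p\ne0$, the pair with control $\bar u$ and residual $-sp/\|p\|$ lies in $U_\delta$, which gives

$$J(x,u,p,c)\le\bar I+Cs-s\|p\|+cs^2/2 .$$

The two bounds imply $\|p\|\le3C+s_0$. By (20), the gap is then at most $(4C+s_0)\|w\|$. Thus $\|w\|$ is at least the smaller of $s/2$ and a fixed multiple of the gap. Decreasing $\kappa_c$, or $\kappa$, completes the proof. □

Under the last hypothesis of Theorem 5.2, no updating rule for $p$ can drive the residual to zero while $c$ remains bounded.

**Example 5.1.** Let $\dot x_1=x_2$, $\dot x_2=u$, $x(0)=0$, $|u|\le1$, and

$$I=\int_0^T\big(x_1^2/2+\vartheta x_2u\big)\,dt-\vartheta x_2(T)^2/2 .$$

On feasible pairs, the terms containing $\vartheta$ cancel, and $I$ is the cost of Fuller's problem. The unique solution is $\bar x=0$, $\bar u=0$. Here $\bar p=0$, $R_1=0$, $R_2=1$, and $N=(0,\vartheta)^T$. Also,

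$$J(x,u,0,c)=\int_0^T\big(x_1^2/2+\vartheta x_2w_2+c|w|^2/2\big)\,dt .$$

For $\vartheta=0$, every $c>0$ gives a global minimum. For $\vartheta\neq0$, no $c$ gives even a local minimum.

The order of the gap in Theorem 5.2 is attained. Let $\ddot X=u$ and $X(0)=\dot X(0)=0$. Then $\|x_1-X\|+\|x_2-\dot X\|\le C\|w\|$. Since $|u|\le1$, the standard interpolation inequality gives

$$\|\dot X\|^2\le C\|X\|(\|X\|+\|\ddot X\|)\le C'\|X\| .$$

For large $c$, every admissible pair therefore satisfies

$$J(x,u,0,c)\ge\tfrac14\|X\|^2-C\|\dot X\|\,\|w\|+\tfrac c4\|w\|^2\ge\tfrac14\|X\|^2-C'\|X\|/c\ge-C''/c^2 .$$

## 6. Conclusions

The $L^2$ penalty on the differential equation is just strong enough for singular arcs of first order. Under (A1)–(A3), such arcs impose the pointwise bound $c\ge|H_{xu}|^2/R$, and the multipliers converge linearly once $c$ exceeds twice the Riccati threshold. At higher order, the same penalty cannot produce a minimum unless $H_{xu}$ vanishes along the arc.

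The vector $H_{xu}$ depends on how the problem is written. It vanishes when $f_1$ and $L_1$ are constant, and Example 5.1 shows that adding a total derivative to the cost can change the threshold from zero to infinity.

The analysis assumes a scalar control and exact minimization over $U_\delta$. It leaves open the case $c=c_0$, the behavior of individual iterations for $c_0<c\le2c_0$, and sufficient conditions on higher-order arcs that satisfy (17).

## 7. Appendix A: Expansion of the Augmented Functional

No structural assumption on $\bar u$ is needed here. For an admissible pair, put $\mu=\|h\|_\infty+\|y\|_\infty$.

**Lemma 7.1.**

(i) On $U_1$, $|h(t)|\le C(|y(t)|+\|v\|)$ and $\|e\|\le C\|v\|$. Any control $u$ with $|u|\le1$ and any $w\in L^2$ for which $\|v\|$ is small determine a pair in $U_1$, and $\mu\to0$ as $\|v\|\to0$.

(ii) For fixed $c\ge0$ and small $\mu$,
$$J(x,u,\bar\lambda,c)-\bar I=\ell(k)+\tfrac12\Omega_c(v)+O(\mu\|v\|^2),\qquad e=\Gamma v+O(\mu\|v\|).$$

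(iii) If $r=0$ and $\pm v$ are small variations of admissible pairs, the average of their costs is
$$\bar I+\tfrac12\Omega_0(v)+O\big((\|y\|_\infty+\|w\|)^4\big).$$

**Proof.** On $U_1$, we have $\dot h=Bk-w+O(|h|)$ and $\int_0^tBk\,ds=By-\int_0^t\dot By\,ds$. Gronwall's inequality gives the bounds in (i). Since $y(0)=0$ and $|\dot y|\le2$, we have $\|y\|_\infty^3\le C\|y\|^2$. The rest of (i) follows by continuation of the solution.

For (ii), $k$ is eliminated by the nonlinear form of Goh's transformation. Let $\Phi_s$ be the local flow of $f_1$. Write $x=\Phi_y(\xi)$, and put $\Lambda(\xi,y)=\int_0^yL_1(\Phi_s(\xi))\,ds$. Then

$$\dot\xi=\tilde f=\Phi_y'(\xi)^{-1}\big[f(\Phi_y(\xi),\bar u)-w\big],\qquad\xi(0)=a,$$

$$I=\int_0^T\big[L(\Phi_y(\xi),\bar u)-\Lambda_\xi\tilde f\big]dt+\Lambda(\xi(T),\tau)+F(\Phi_\tau(\xi(T))) .$$

The right side of the differential equation and the integrand are affine in $w$ and smooth in $(\xi,y)$, with bounds uniform in $t$. At $(\xi,y,w)=(\bar x,0,0)$, the derivatives of $\tilde f$ with respect to $\xi$ and $y$ are $A$ and $B_1$. For $\eta=\xi-\bar x$, Gronwall's inequality gives

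$$\|\eta\|_\infty\le C\min(\mu,\|v\|),\qquad\|\eta-z\|_\infty\le C\mu\|v\| .$$

Hence $h(T)=\zeta+O(\mu\|v\|)$, which proves the formula for $e$.

Now add $\int_0^T\bar p^T(\tilde f-\dot\xi)\,dt=0$ to $J$, and expand in $(\eta,y,w)$. The terms linear in $w$ cancel, and those linear in $\eta$ cancel by the adjoint equation. The remainder in the integrand is

$$O\big((|\eta|+|y|)^3+(|\eta|+|y|)^2|w|\big),$$

and the terminal remainder is $O((|\eta(T)|+|\tau|)^3)$. After replacing $\eta$ by $z$, we find that $J-\bar I$ is a bounded linear form in $v$, plus a bounded quadratic form in $v$, plus $O(\mu\|v\|^2)$.

This derivation does not use the bound on $u$. The two forms can therefore be identified along $(\bar u+sk,sw)$ as $s\to0$, for any bounded $k$. The ordinary Taylor expansion and (4) show that they are $\ell(k)$ and $\Omega_c(v)/2$.

Finally, the transformed equations and the implicit function theorem show that $I$ is a smooth function of $(y,w)$ near the origin of $C[0,T]\times L^2$. For $r=0$, its second derivative is $\Omega_0$, by (ii). Terms of odd degree cancel in the average, which proves (iii). □

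## 8. Appendix B: Sequences of Variations

Assume (A1) and (A2). An element of $V$ is called *regular* if $y$ is Lipschitz on each interval into which the switching times divide $[0,T]$, with $y(0)=0$ and $y(T)=\tau$. Regular elements are dense in $V$, since an $L^2$ function on a singular arc can be approximated by Lipschitz functions with prescribed end values.

Given $\varepsilon_n\downarrow0$ and controls $u_n=\bar u+k_n$ with $|u_n|\le1$, put

$$y_n(t)=\varepsilon_n^{-1}\int_0^tk_n\,ds,\qquad\tau_n=y_n(T),\qquad\ell_n=\varepsilon_n^{-2}\ell(k_n).$$

**Lemma 8.1.** Suppose that $\ell_n$ is bounded and $(y_n,\tau_n)\rightharpoonup(y,\tau)$.

(i) We have $(y,\tau,0)\in V$ and $\liminf\ell_n\ge D(y)/2$. Moreover, $y_n\to y$ in $L^2$ outside every neighborhood of $\Sigma$.

(ii) Let $0<\theta\le1$, let $v'=(y',\tau',w')\in V$ be regular, and put $y^\theta=(1-\theta)y+y'$. For large $n$, there are controls $u_n'$ with $|u_n'|\le1$ whose corresponding quantities satisfy

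$$(y_n',\tau_n')-(1-\theta)(y_n,\tau_n)\to(y',\tau')\quad\text{strongly},$$

$$\limsup(\ell_n'-\ell_n)\le\tfrac12\big[D(y^\theta)-D(y)\big].$$

**Proof.** We have $\sigma k_n=|\sigma||k_n|$. On a compact interval where $\sigma\neq0$, the total variation of $y_n$ is therefore $O(\varepsilon_n)$, and $y_n$ converges uniformly to a constant. This includes intervals containing $0$ or $T$ when these points belong to bang arcs. Thus $(y,\tau,0)\in V$.

Take a small interval $W_j$ centered at a switching time $s_j$. Let $m_-$ and $m_+$ be the integrals of $|k_n|$ over its two halves. Since $|k_n|\le2$,

$$\int_{W_j}|t-s_j|\,|k_n|\,dt\ge\tfrac14(m_-^2+m_+^2)\ge\tfrac14(m_+-m_-)^2 .$$

The first inequality shows that $m_\pm=O(\varepsilon_n)$. Hence $y_n$ is bounded on $W_j$ and converges there in $L^2$. The signs of $k_n$ on the two halves are opposite, so $|m_+-m_-|/\varepsilon_n\to|[y]_j|$. Apply the inequality on arbitrarily small intervals about $s_j$. It follows that the contribution of $W_j$ to $\ell_n$ has lower limit at least

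$$|\dot\sigma(s_j)|\,[y]_j^2/4=D_j[y]_j^2/2 .$$

This proves (i).

For (ii), fix disjoint intervals $W_j$ as above. Outside them, put

$$k_n'=(1-\theta)k_n+\varepsilon_n\dot y' .$$

On bang arcs, $\dot y'=0$, so the control bound holds by convexity. On singular arcs,

$$|\bar u+(1-\theta)k_n|\le1-\theta(1-|\bar u|),$$

so the bound holds for large $n$ by (A2). On $W_j$, let $u_n'$ be $\bar u$ with its switching time moved by $\varepsilon_n|[y^\theta]_j|/2$, in the direction that makes $\int_{W_j}k_n'\,dt=\varepsilon_n[y^\theta]_j$.

The function $y_n'-(1-\theta)y_n-y'$ vanishes at $0$ and is constant on each component of the complement of the $W_j$. On each $W_j$, it is bounded and tends to zero except possibly at $s_j$. This gives the strong convergence.

Outside the $W_j$, the contribution to $\ell_n'$ is $1-\theta$ times the nonnegative contribution to $\ell_n$. On $W_j$, the contribution to $\ell_n'$ tends to $D_j[y^\theta]_j^2/2$. Combining these facts with the lower bound from (i) proves the last assertion. □
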